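\documentclass[10pt,a4paper,twocolumn]{article}

\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\rea}{\mathbb{R}}
\newcommand{\com}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\Lin}{\mathcal{L}_{in}}
\newcommand{\Lout}{\mathcal{L}_{out}}
\newcommand{\jj}{\mathrm{j}}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{propo}{\textbf{Proposition}}

\begin{document}
\title{A short proof of consensus on the average in strongly connected directed networks with small gain and a small common time-delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zareh, Seatzu and Franceschelli showed that a continuous time protocol with storage variables, initialized at zero, reaches the average of the initial states in any strongly connected directed graph, provided that its gain is small enough and that a constant delay, common to all agents, is below an explicit bound. We give a short proof of this theorem. Taking a limit of unit eigenvectors replaces the perturbation theory of a double eigenvalue, and one inequality replaces the tracking of characteristic roots as the delay grows. Under the same assumptions the proof also covers all delays up to $1/(2\bar\delta)$, where $\bar\delta$ is the largest in- or out-degree. Two slips in the original statements, a sign and a non-strict inequality, are corrected.
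\end{abstract}

\section{Introduction}

A multi-agent system reaches consensus on the average when local interactions drive the state of every agent to the mean of the initial states. For single integrators the plain Laplacian rule does this if the directed graph is strongly connected and balanced \cite{olfati}. In an unbalanced graph the sum of the states drifts. One remedy is to give each agent a second variable, called storage or surplus, that records the drift and feeds it back through a gain $\varepsilon$.

In \cite{fra} storage variables were used in a broadcast gossip algorithm. In \cite{cai} a discrete time algorithm of this kind was proved to converge in strongly connected graphs for small $\varepsilon$. The difficulty is that at $\varepsilon=0$ the critical eigenvalue is double. The proof shows that it is semi-simple, builds biorthogonal bases of eigenvectors, and invokes a theorem on the derivatives of a semi-simple eigenvalue. In \cite{wu} the same method was applied to broadcast gossip.

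In \cite{zareh} the protocol was stated in continuous time with a constant delay $\tau$. Its analysis starts from the perturbation argument of \cite{cai}. It then follows the roots of a quasi-polynomial as $\tau$ increases, computes their first crossing of the imaginary axis, and estimates the resulting critical delay as $\varepsilon\to0$. This is the result that we prove again here.

In \cite{kawamura} a tight bound on the gain was obtained for balanced graphs. In \cite{makridis} a discrete time variant with time-varying link delays was proposed, which is a different model from ours.

In \cite{xin} a closely related gradient tracking algorithm without delays was analyzed through a system of coupled norm inequalities. In \cite{bin} gradient tracking for quadratic costs was studied on the invariant subspace defined by its conservation law. We use the same restriction.

In \cite{moradian} the delayed Laplacian dynamics of a strongly connected balanced graph were shown to tolerate every delay below $1/(2\bar\delta)$, with $\bar\delta$ the largest degree. The inequality \eqref{eq:sin} below is the one used there. The stability region of $\dot w(t)=Bw(t-\tau)$ is also known, see for instance \cite{hara,kapica}. We claim no novelty for it, and we include the short argument for the half that we need.

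The idea of this paper is to look at eigenvectors instead of differentiating eigenvalues. The conservation law leaves only one possible limit direction for an eigenvector whose eigenvalue $\lambda$ tends to zero with $\varepsilon$. One scalar equation then shows that $\lambda/\varepsilon$ has a negative limit. We have not found this argument in the literature on the protocol. For strongly connected graphs, small gain and a common constant delay, our contributions are the following.
\begin{itemize}
\item One compactness argument locates the whole spectrum, with or without delay (Proposition~\ref{prop}). It needs no semi-simplicity, no dual bases, and no theorem on the differentiability or continuity of eigenvalues.
\item Both theorems of \cite{zareh}, with the two corrections explained at the end of Section~\ref{sec:conv}, follow in a few lines. No root has to be followed as $\tau$ varies.
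\item The delay bound of \cite{zareh} is enlarged to its maximum with $1/(2\bar\delta)$, and one range of gains serves for all these delays.
\end{itemize}

Section~\ref{sec:prel} states the two textbook theorems that we use, and Section~\ref{sec:prot} recalls the protocol. Section~\ref{sec:conv} contains the whole proof. Section~\ref{sec:ex} discusses two examples and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prel}

Let $\mathcal{G}$ be a directed graph on $n\ge2$ nodes. Its adjacency matrix $A$ has $a_{ik}=1$ if node $i$ receives from node $k$, and $a_{ik}=0$ otherwise. The degrees $\delta_{i,in}$ and $\delta_{i,out}$ are the sums of row $i$ and of column $i$ of $A$, and $\bar\delta$ is the largest of these $2n$ numbers. With $D_{in}$ and $D_{out}$ the diagonal matrices of degrees, set
$$\Lin=D_{in}-A,\qquad \Lout=D_{out}-A .$$
Writing $\one$ for the vector of $n$ ones, we have $\Lin\one=\zero$ and $\one^T\Lout=\zero^T$.

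We use the Perron--Frobenius theorem in the following form \cite[Ch.~8]{horn}. An irreducible row-stochastic matrix has its spectrum in the closed unit disc, and $1$ is a simple eigenvalue with a positive left eigenvector. If $\mathcal{G}$ is strongly connected, this applies to $I-\Lin/\bar\delta$ and to $I-\Lout^T/\bar\delta$, and gives three facts.
\begin{itemize}
\item[(P1)] The kernel of $\Lin$ is spanned by $\one$, and there is a positive vector $u$ with $u^T\Lin=\zero^T$ and $u^T\one=1$.
\item[(P2)] The kernel of $\Lout$ is spanned by a positive vector $v$ with $\one^Tv=1$.
\item[(P3)] Every eigenvalue $\lambda$ of $-\Lin$ or $-\Lout$ satisfies $|\lambda+\bar\delta|\le\bar\delta$.
\end{itemize}

As in \cite{zareh}, we pass from characteristic roots to trajectories by the basic stability theorem for linear delay equations \cite[Ch.~7]{hale}.
\begin{itemize}
\item[(D)] Let $B$ be a real square matrix and $\tau\ge0$. If $\det(sI-e^{-s\tau}B)\ne0$ whenever $\Re s\ge0$, then every solution of $\dot w(t)=Bw(t-\tau)$ with continuous initial data tends to zero.
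\end{itemize}

For a complex number $\lambda\neq0$ let $\theta(\lambda)\in[0,\pi]$ be its angle with the positive real axis. The function $\theta$ is continuous, and $\theta(\lambda\mu)\le\theta(\lambda)+\theta(\mu)$. For $\tau\ge0$ define the open set
$$\Omega_\tau=\left\{\lambda\ne0:\ \theta(\lambda)>\frac{\pi}{2}+\tau|\lambda|\right\}.$$
In particular $\Omega_0$ is the open left half-plane.

\section{Consensus on the average protocol}\label{sec:prot}

Agent $i$ holds a state $x_i$ and a storage variable $z_i$. Without delay, the protocol of \cite{zareh} with gain $\varepsilon>0$ is
\begin{align*}
\dot x_i&=\textstyle\sum_k a_{ik}(x_k-x_i)+\varepsilon z_i,\\
\dot z_i&=\textstyle-\dot x_i+\sum_k a_{ik}z_k-\delta_{i,out}z_i .
\end{align*}
Write $y=(x,z)$ for the column vector of all $2n$ variables. When every update is delayed by the same $\tau\ge0$, the network evolves as
\begin{equation}\label{eq:sys}
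\dot y(t)=M(\varepsilon)\,y(t-\tau),
\end{equation}
with $y(t)=(x_0,z_0)$ for $-\tau\le t\le0$ and
$$M(\varepsilon)=\begin{bmatrix}-\Lin&\varepsilon I\\ \Lin&-\Lout-\varepsilon I\end{bmatrix}.$$

\section{Convergence properties}\label{sec:conv}

Every column of $M(\varepsilon)$ sums to zero, so $M(\varepsilon)$ maps $\com^{2n}$ into the hyperplane
$$H=\{(x,z):\ \one^Tx+\one^Tz=0\}.$$
Let $B(\varepsilon)$ be the restriction of $M(\varepsilon)$ to $H$, written in a real basis. If this basis is completed by one more vector, the last row of $M(\varepsilon)$ becomes zero. Hence
\begin{multline}\label{eq:det}
\det\left(sI-e^{-s\tau}M(\varepsilon)\right)\\
=s\,\det\left(sI-e^{-s\tau}B(\varepsilon)\right).
\end{multline}
Taking $\tau=0$, the eigenvalues of $M(\varepsilon)$ are $0$ and the $2n-1$ eigenvalues of $B(\varepsilon)$.

The matrix $M(0)$ is block triangular, so its eigenvalues are those of $-\Lin$ and $-\Lout$. If $\mathcal{G}$ is strongly connected, the non-null ones lie in $\Omega_0$ by (P3).

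\begin{propo}\label{prop}
Let $\mathcal{G}$ be strongly connected, and let $\tau\ge0$ be such that all non-null eigenvalues of $M(0)$ lie in $\Omega_\tau$. Then for all sufficiently small $\varepsilon>0$ all eigenvalues of $B(\varepsilon)$ lie in $\Omega_\tau$.
\end{propo}

\textit{Proof}: Otherwise there are positive numbers $\varepsilon_k\to0$, numbers $\lambda_k\notin\Omega_\tau$ and unit vectors $y_k=(x_k,z_k)\in H$ with $M(\varepsilon_k)y_k=\lambda_ky_k$. Since $|\lambda_k|\le\|M(\varepsilon_k)\|$, we may pass to a subsequence along which $\lambda_k\to\lambda$ and $y_k\to y=(x,z)$. Then $y$ is a unit vector of $H$ and $M(0)y=\lambda y$. As $\Omega_\tau$ is open, $\lambda\notin\Omega_\tau$, and so $\lambda=0$ by hypothesis.

Thus $\Lin x=\zero$ and $\Lout z=\zero$. By (P1), (P2) and $y\in H$,
$$x=a\one,\qquad z=-na\,v$$
for some $a\neq0$. Now multiply the first block row of the eigenvalue equation, $-\Lin x_k+\varepsilon_kz_k=\lambda_kx_k$, by $u^T$. This gives $\varepsilon_k\,u^Tz_k=\lambda_k\,u^Tx_k$. Since $u^Tx_k\to a\ne0$,
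\begin{equation}\label{eq:lim}
\frac{\lambda_k}{\varepsilon_k}=\frac{u^Tz_k}{u^Tx_k}\ \longrightarrow\ -n\,u^Tv<0 .
\end{equation}
So $\lambda_k\ne0$ for large $k$, and $\theta(\lambda_k)\to\pi$ while $|\lambda_k|\to0$. Hence $\lambda_k\in\Omega_\tau$ for large $k$, a contradiction. \hfill $\square$

\medskip
The limit in \eqref{eq:lim} is the eigenvalue derivative computed by perturbation theory in \cite{cai}. The case $\tau=0$ is Proposition~1 of \cite{zareh}: if $\mathcal{G}$ is strongly connected, there is $\bar\varepsilon>0$ such that the hypothesis of the next theorem holds for all $\varepsilon\in(0,\bar\varepsilon]$.

\begin{theorem}\label{th1}
Let $\varepsilon>0$ be such that $M(\varepsilon)$ has a simple null eigenvalue and eigenvalues $\lambda_2,\dots,\lambda_{2n}$ with negative real part. If
$$0\le\tau<\tau_c(\varepsilon)=\min_{i=2,\dots,2n}\frac{\theta(\lambda_i)-\frac{\pi}{2}}{|\lambda_i|},$$
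then $s=0$ is a simple root of $\det(sI-e^{-s\tau}M(\varepsilon))$ and all other roots have negative real part. Moreover the solution of \eqref{eq:sys} satisfies
$$y(t)\to(c\one,\zero),\qquad c=\frac{\one^Tx_0+\one^Tz_0}{n}.$$
\end{theorem}

\textit{Proof}: The bound on $\tau$ says that all eigenvalues of $B(\varepsilon)$ lie in $\Omega_\tau$. Suppose that $\det(sI-e^{-s\tau}B(\varepsilon))=0$ with $\Re s\ge0$. Then $\lambda=se^{s\tau}$ is one of these eigenvalues, so $0<|s|\le|\lambda|$ and
$$\theta(\lambda)\le\theta(s)+\theta(e^{s\tau})\le\frac{\pi}{2}+\tau|s|\le\frac{\pi}{2}+\tau|\lambda| .$$
This contradicts $\lambda\in\Omega_\tau$. By \eqref{eq:det}, the claim on the roots follows.

Since $M(\varepsilon)(\one,\zero)=\zero$, the error $w=y-(c\one,\zero)$ solves $\dot w(t)=M(\varepsilon)w(t-\tau)$. It starts in $H$ by the choice of $c$, and it stays there because $\dot w\in H$. Applying (D) to $B(\varepsilon)$ gives $w(t)\to\zero$. \hfill $\square$

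\medskip
It remains to express the admissible delay through quantities that do not involve $\varepsilon$. As in \cite{zareh}, let $\lambda_3(0)$ be a rightmost non-null eigenvalue of $M(0)$. One exists because $M(0)$ has negative trace.

\begin{theorem}\label{th2}
Let $\mathcal{G}$ be strongly connected, and set
$$\beta=\arctan\frac{|\Re\lambda_3(0)|}{\bar\delta},\qquad \tau^*=\frac{\max\{1,\beta\}}{2\bar\delta}.$$
There is $\tilde\varepsilon>0$, depending only on $\mathcal{G}$, such that for all $\varepsilon\in(0,\tilde\varepsilon]$ and $\tau\in[0,\tau^*]$ every solution of \eqref{eq:sys} with $z_0=\zero$ satisfies
$$\lim_{t\to\infty}x(t)=\frac{\one^Tx_0}{n}\one .$$
\end{theorem}

\textit{Proof}: Let $\lambda$ be a non-null eigenvalue of $M(0)$ and put $\alpha=\theta(\lambda)-\frac{\pi}{2}\in(0,\frac{\pi}{2}]$, so that $\Re\lambda=-|\lambda|\sin\alpha$. Squaring (P3) gives $|\lambda|^2\le-2\bar\delta\,\Re\lambda$, that is,
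\begin{equation}\label{eq:sin}
|\lambda|\le2\bar\delta\sin\alpha .
\end{equation}
Also $|\Im\lambda|\le\bar\delta$ by (P3), and $|\Re\lambda|\ge|\Re\lambda_3(0)|$, so $\alpha\ge\beta$. The function $t/\sin t$ increases on $(0,\frac{\pi}{2}]$ and $0<\beta<\frac{\pi}{2}$. Therefore
$$\frac{\alpha}{|\lambda|}\ge\frac{\alpha}{2\bar\delta\sin\alpha}\ge\frac{\beta}{2\bar\delta\sin\beta}>\tau^*,$$
which means $\lambda\in\Omega_{\tau^*}$. By Proposition~\ref{prop} there is $\tilde\varepsilon>0$ such that the eigenvalues of $B(\varepsilon)$ lie in $\Omega_{\tau^*}$ for all $\varepsilon\in(0,\tilde\varepsilon]$. For these gains Theorem~\ref{th1} applies with $\tau_c(\varepsilon)>\tau^*$, and it gives the limit. \hfill $\square$

\medskip
Theorems~\ref{th1} and~\ref{th2} contain Theorems~1 and~2 of \cite{zareh}, once two slips in those statements are corrected.

First, Theorem~1 is printed there with $\tau\le\tau_c(\varepsilon)$, but the inequality must be strict. Let $\lambda_i$ attain the minimum, with $\Im\lambda_i\ge0$, and let $\jj$ be the imaginary unit. At $\tau=\tau_c(\varepsilon)$ the point $s=\jj|\lambda_i|$ satisfies $se^{s\tau}=\lambda_i$, so it is a non-null root on the imaginary axis.

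Second, the bound $\tilde\tau$ of Theorem~2 is printed with $\Re\lambda_3(0)$ in place of $|\Re\lambda_3(0)|$. This makes it negative and the statement empty. The intended bound is $\tilde\tau=\beta/(2\bar\delta)$, which is at most $\tau^*$.

\section{Examples}\label{sec:ex}

The two examples below are not needed for the proof. The first is the network of six agents of \cite{zareh}, with
$$A=\begin{bmatrix}
0&1&0&1&0&1\\
0&0&1&0&1&0\\
0&1&0&1&0&1\\
1&0&0&0&1&0\\
0&1&0&0&0&1\\
1&0&1&0&0&0
\end{bmatrix}.$$
Here $\bar\delta=3$, so for small gains Theorem~\ref{th2} covers every $\tau\le1/6$ without the computation of any eigenvalue. The five non-null eigenvalues of $\Lin$ sum to $14$. Hence $|\Re\lambda_3(0)|\le14/5<\bar\delta$ and $\tilde\tau<\pi/24<0.131$.

The second is the directed cycle on $n$ nodes, for which $\bar\delta=1$ and $\Lin=\Lout$. Diagonalizing this matrix shows that the eigenvalues of $M(\varepsilon)$ are the roots of
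$$(\lambda+\mu)^2+\varepsilon\lambda=0,$$
as $\mu$ runs over the spectrum of $\Lin$. Take the eigenvalue $\mu$ given by
$$-\mu=e^{2\pi\jj/n}-1=2\sin(\pi/n)\,e^{\jj(\pi/2+\pi/n)} .$$

As $\varepsilon\to\infty$, one root satisfies
$$\varepsilon\lambda\to-\mu^2=4\sin^2(\pi/n)\,e^{2\pi\jj/n},$$
and this limit has positive real part if $n\ge5$. A large gain then destabilizes the network even without delay, so the restriction on $\varepsilon$ cannot be dropped (compare \cite{kawamura}).

As $\varepsilon\to0$, both roots tend to $-\mu$, so
$$\limsup_{\varepsilon\to0}\tau_c(\varepsilon)\le\frac{\pi/n}{2\sin(\pi/n)} .$$
The right-hand side tends to $1/2$ as $n\to\infty$. In long cycles with small gain, imaginary roots therefore appear at delays arbitrarily close to $1/(2\bar\delta)$.

\section{Conclusions}\label{sec:concl}

We have given a short proof that the storage protocol, started with zero storage, reaches the average in strongly connected graphs for small gain and a common constant delay of at most $\tau^*$. Besides two textbook theorems, it uses one convergent subsequence, the identity \eqref{eq:lim} and elementary inequalities for complex numbers.

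Like the original proof, it gives no explicit value of $\tilde\varepsilon$. Heterogeneous and time-varying delays are not treated here.

\end{document}
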